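\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tr}{{\mathsf T}}
\newcommand{\her}{{\mathsf H}}
\newcommand{\mK}{{\mathsf K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}

\title{\bf Beyond Non-degeneracy in $\mathcal H_\infty$ Control: No Spurious Local Minima among Strictly Proper Policies of Order $n\min\{m,p\}$}
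\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Extended Convex Lifting theorem of Zheng, Pai and Tang shows that non-degenerate stationary policies are globally optimal, and leaves open whether degenerate policies can be spurious local minima. This question was recently settled for LQG control. We study it for nonsmooth $\mathcal H_\infty$ output feedback control. For every plant with $n$ states, $m$ inputs and $p$ outputs, we prove that every local minimizer over strictly proper policies of order $q\ge n\min\{m,p\}$ is globally optimal. No non-degeneracy, minimality or genericity is assumed. In particular, full order suffices for all single-input and all single-output plants. The same guarantee holds over proper policies unless the feedthrough alone attains the cost, and $n$ can be replaced by the number of closed-loop peaks when that is smaller. The order bound is asymptotically tight: spurious local minima can occur at order $(n-1)(\min\{m,p\}-1)$. The proof rests on a condition called \emph{peak observability}, which is weaker than non-degeneracy and still makes Clarke stationary policies globally optimal.
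\end{abstract}

\section{Introduction}

Direct policy search treats controller design as the minimization of a closed-loop cost over the controller parameters. The resulting problems are nonconvex, and in robust control they are also nonsmooth \cite{AN}. Many of them nevertheless have convex reformulations. Zheng, Pai and Tang \cite{ZPT1,ZPT2} turned these reformulations into a landscape theory, called Extended Convex Lifting (\texttt{ECL}). Their main theorem \cite[Theorem 3.2]{ZPT2} states that, for a subdifferentially regular cost with an \texttt{ECL}, every \emph{non-degenerate} Clarke stationary point is a global minimizer.

In this paper, we strengthen that theorem for $\mathcal H_\infty$ output feedback control. We weaken its hypothesis for stationary points, and we identify policy classes in which the hypothesis can be removed for local minimizers.

\subsection{Degeneracy in Output Feedback Control}

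A dynamic policy is non-degenerate if its exact cost is certified by a positive definite Lyapunov matrix with an invertible off-diagonal block. Checking this requires the plant model, and a search algorithm has no reason to respect it. Some hypothesis is needed for stationary points, because suboptimal ones exist. For local minimizers, it is suggested in \cite[Remark 3.3]{ZPT2} that many control problems need no hypothesis.

Among the benchmarks in \cite{ZPT2}, degenerate policies occur only in linear quadratic Gaussian (LQG) control and in $\mathcal H_\infty$ output feedback control. Zheng and Tang \cite{ZT} have proved that full-order LQG control has no spurious local minima. Their proof uses the Hessian of the cost and the global optimality of minimal stationary policies. Neither tool carries over. The $\mathcal H_\infty$ cost is nonsmooth, and we will see that a minimal full-order policy can be a spurious local minimizer.

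\subsection{Our Results and Techniques}

Let the plant have $n$ states, $m$ inputs and $p$ outputs, and write $\rho=\min\{m,p\}$.
\begin{enumerate}
\item \textbf{Stationary points.} At any order, a \emph{peak-observable} Clarke stationary policy is globally optimal (Theorem~\ref{thm:stat}). Every non-degenerate policy is peak-observable, so this contains the $\mathcal H_\infty$ case of the \texttt{ECL} theorem.
\item \textbf{Local minimizers.} For every plant and every order $q\ge\rho n$, all local minimizers over strictly proper policies are globally optimal. So are all local minimizers over proper policies whose cost exceeds their high-frequency gain (Theorem~\ref{thm:main}). This is our main result.
\item \textbf{The required order.} Over strictly proper policies, order $n$ suffices when $\rho=1$, or when the input or output matrix has rank $n$ (Theorem~\ref{thm:full}). In general, order $(\rho-1)(n-1)$ does not suffice (Theorem~\ref{thm:lower}).
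\end{enumerate}

Our technique is to move a local minimizer without changing its cost. Each small move of this kind produces another local minimizer. We construct moves that store more of the worst-case trajectories in the controller state while leaving the control input on those trajectories unchanged. Eventually the policy becomes peak-observable, and the first result applies.

\subsection{Related Work}

\paragraph{Landscapes of $\mathcal H_\infty$ control.}
Apkarian and Noll \cite{AN} developed the nonsmooth first-order calculus that we use. Guo and Hu \cite{GH} proved that stationary points are globally optimal under state feedback. For output feedback, Hu and Zheng \cite{HZ} studied the connectivity of strict sublevel sets, which does not exclude non-strict local minima. Global optimality of non-degenerate stationary policies is due to Tang and Zheng \cite{TZ}; see also \cite{ZPT1,ZPT2}. Soleymani and Jaillet \cite{SJ} made this guarantee quantitative on compact sets of non-degenerate certificates. These output feedback optimality guarantees do not cover degenerate policies.

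\paragraph{Hidden modes in LQG control.}
Minimal full-order stationary LQG policies are globally optimal \cite{ZTL}. The idea of changing hidden controller modes at constant cost to expose descent appears in \cite{ZSFL,ZT}. Comparison with dynamic perturbations of arbitrary order is used in \cite{LLNZ,ZT}. We borrow both ideas. Our moves differ in that they also apply to minimal policies and may change the closed-loop transfer matrix. The orthogonality relations in Section~\ref{sec:proof-stat} are analogous to those behind the optimal projection equations \cite{HB}.

\subsection{Paper Outline}

Section~\ref{sec:examples} sets up the problem and gives two examples. Section~\ref{sec:main} states and proves the optimality guarantees. Section~\ref{sec:order} examines how many controller states they require, and Section~\ref{sec:conclusion} concludes. The counterexamples are verified in the appendix.

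\paragraph{Notations.}
We write $M^\tr$ for the transpose, $M^\her$ for the conjugate transpose, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. A pair $(a,b)$ of vectors is a stacked column. Composition of linear maps is written as a product.

\section{Problem Setup and Motivating Examples}\label{sec:examples}

\subsection{Policies and Peak Signals}

As in \cite[Section 4.3]{ZPT2}, consider the plant
\[
\dot x=Ax+Bu+W^{1/2}w,\qquad y=Cx+V^{1/2}v,\qquad z=(Q^{1/2}x,\,R^{1/2}u),
\]
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, disturbance $d=(w,v)$ and weights $Q,R,W,V\succeq0$. The \emph{standard assumptions} are that $R,V\succ0$, that $(A,B)$ and $(A,W^{1/2})$ are controllable, and that $(C,A)$ and $(Q^{1/2},A)$ are observable. All our examples satisfy them. Our positive results do not need them.

A policy of order $q$ has a state $\xi\in\R^q$ and acts by
\begin{equation}\label{eq:policy}
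(u,\dot\xi)=\mK\hat y,\qquad \hat y=(y,\xi),\qquad
\mK=\begin{bmatrix}D_\mK&C_\mK\\B_\mK&A_\mK\end{bmatrix}.
\end{equation}
With $\zeta=(x,\xi)$, the closed loop is $\dot\zeta=A_\cl\zeta+B_\cl d$, $z=C_\cl\zeta+D_\cl d$, where
\begin{align*}
A_\cl&=\begin{bmatrix}A+BD_\mK C&BC_\mK\\B_\mK C&A_\mK\end{bmatrix},&
B_\cl&=\begin{bmatrix}W^{1/2}&BD_\mK V^{1/2}\\0&B_\mK V^{1/2}\end{bmatrix},\\
C_\cl&=\begin{bmatrix}Q^{1/2}&0\\R^{1/2}D_\mK C&R^{1/2}C_\mK\end{bmatrix},&
D_\cl&=\begin{bmatrix}0&0\\0&R^{1/2}D_\mK V^{1/2}\end{bmatrix}.
\end{align*}
Let $\cC_q$ be the set of policies with $A_\cl$ Hurwitz, and let $\cC_{q,0}$ be its strictly proper part, where $D_\mK=0$. The cost is $J(\mK)=\|\bT\|_{\mathcal H_\infty}$, where $\bT$ is the transfer matrix from $d$ to $z$.

We call $\mK$ \emph{globally optimal} if its cost equals $J^\star=\inf_q\inf_{\cC_q}J$. A local minimizer with a larger cost is \emph{spurious}. Under the standard assumptions, $J^\star$ is already the infimum over $\cC_{n,0}$ \cite{DGKF}, so strict properness does not raise the optimal value.

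Add an input $e$ to the right side of $(u,\dot\xi)=\mK\hat y$. The closed loop then defines stable transfer matrices $\mathbf L,\mathbf M,\mathbf G$ by
\[
z=\bT d+\mathbf Le,\qquad \hat y=\mathbf Md+\mathbf Ge .
\]

\begin{definition}[Peak signals]
Let $\gamma=J(\mK)>0$. A \emph{peak signal} consists of a frequency $\omega\in\R\cup\{\infty\}$ and a complex vector $d\neq0$ with $|\bT(j\omega)d|=\gamma|d|$. Its responses and costate are
\[
\zeta=(j\omega I-A_\cl)^{-1}B_\cl d,\quad z=\bT(j\omega)d,\quad \hat y=\mathbf M(j\omega)d,\quad
(\theta,\eta)=(-j\omega I-A_\cl^\tr)^{-1}C_\cl^\tr z,
\]
with $\theta\in\mathbb C^n$ and $\eta\in\mathbb C^q$. Both $\zeta$ and $(\theta,\eta)$ are zero at $\omega=\infty$. We also set $\nu=B^\tr\theta+Ru$ and $\hat\nu=(\nu,\eta)$, so that $\hat\nu=\mathbf L(j\omega)^\her z$.
\end{definition}

A peak signal satisfies $\gamma^2d=\bT(j\omega)^\her z=B_\cl^\tr(\theta,\eta)+D_\cl^\tr z$. The $v$-component of this identity gives
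\begin{equation}\label{eq:y}
y=Cx+\gamma^{-2}V(D_\mK^\tr\nu+B_\mK^\tr\eta).
\end{equation}
The derivative of $\bT$ in a policy direction $E$ is $\mathbf LE\mathbf M$. Since $J$ is a maximum of smooth functions over a compact set, it is subdifferentially regular, and Danskin's formula gives (see \cite{AN,ZPT1})
\begin{equation}\label{eq:danskin}
J'(\mK;E)=\gamma^{-1}\max\{\re\hat\nu^\her E\hat y:\ \text{peak signals with }|d|=1\}.
\end{equation}
If instead a small multiple of a stable transfer matrix $\Delta(s)$ is added to the controller, the same formula holds with $\re\nu^\her\Delta(j\omega)y$ inside the maximum.

\subsection{Two Examples}

The first example shows the mechanism behind our main result.

\begin{example}[Leaving a degenerate stationary point]\label{ex:one}
Let $A=-1$ and $B=C=Q=R=W=V=1$. The policy with $A_\mK=-1$ and $B_\mK=C_\mK=D_\mK=0$ has cost $1$. Up to scale, its only peak signal has $\omega=0$, $x=y=\nu=1$ and $\xi=\eta=0$. By \eqref{eq:danskin}, the policy is stationary over $\cC_{1,0}$.

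Now set $B_\mK=t\ne0$. The cost is unchanged, but the peak signal has $\xi=t$. The derivative with respect to $C_\mK$ becomes $t$, so the original policy is not a local minimizer. \hfill$\square$
\end{example}

The second example shows that some condition on the feedthrough is necessary.

\begin{example}[A feedthrough that attains the cost]\label{ex:two}
Let
\[
A=\begin{bmatrix}-2&1\\-1&-1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad Q=4I,\quad R=1,\quad W=V=I.
\]
The static law $u=-y_2$ has cost $1=\|D_\cl\|$. It has a second-order realization that is a spurious local minimizer over $\cC_2$; see Appendix~\ref{app:example}. Here every frequency is a peak frequency. \hfill$\square$
\end{example}

\section{Global Optimality Beyond Non-degeneracy}\label{sec:main}

\subsection{Peak-observable Stationarity Implies Global Optimality}

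Let $\mK\in\cC_q$ and $\gamma=J(\mK)>0$. We regard $x,\xi,y,u,z$ and $\dot\zeta=A_\cl\zeta+B_\cl d$ as linear functions of a real vector $(\zeta,d)$. A symmetric matrix $P$ is a \emph{certificate} for $\mK$ if the quadratic form
\begin{equation}\label{eq:D}
\cD(\zeta,d)=\gamma^2|d|^2-|z|^2-2\zeta^\tr P\dot\zeta
\end{equation}
is positive semidefinite. Up to a scaling of $P$, this is the non-strict bounded real inequality. We denote the kernel of $\cD$ by $\cN$ and partition $P$ according to $(x,\xi)$. A policy of order $n$ is non-degenerate in the sense of \cite[Definition 4.2]{ZPT2} if it has a certificate $P\succ0$ with $P_{12}$ invertible.

The gradient of $\cD$ vanishes on $\cN$, which means that
\begin{equation}\label{eq:kernel}
-P\dot\zeta=A_\cl^\tr P\zeta+C_\cl^\tr z,\qquad \gamma^2d=B_\cl^\tr P\zeta+D_\cl^\tr z\qquad\text{on }\cN.
\end{equation}

\begin{fact}\label{fact:peak}
The peak signals at a finite frequency $\omega$ are exactly the nonzero vectors in the complexification of $\cN$ that satisfy $\dot\zeta=j\omega\zeta$. Their costate is $(\theta,\eta)=P\zeta$.
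\end{fact}

Indeed, when $\dot\zeta=j\omega\zeta$, the Hermitian extension of $\cD$ equals $\gamma^2|d|^2-|\bT(j\omega)d|^2$, and $d=0$ forces $\zeta=0$. The formula for the costate follows from \eqref{eq:kernel}.

\begin{definition}[Peak observability]
A policy with positive cost is \emph{peak-observable} if there is a real matrix $Z$ such that every peak signal satisfies $x=Z\,(\xi,\eta,D_\mK^\tr\nu)$.
\end{definition}

\begin{theorem}\label{thm:stat}
Let $q$ be arbitrary, and let $\mK$ be a Clarke stationary point of $J$ over $\cC_q$ or over $\cC_{q,0}$. If $\mK$ is peak-observable, then $J(\mK)=J^\star$.
\end{theorem}

The proof is in Section~\ref{sec:proof-stat}.

\begin{remark}[Comparison with non-degeneracy]
By Fact~\ref{fact:peak}, a non-degenerate policy satisfies $x=P_{21}^{-1}(\eta-P_{22}\xi)$ on all peak signals. Theorem~\ref{thm:stat} therefore contains the optimality statement of \cite[Corollary 4.3]{ZPT2}.

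The new class is strictly larger, even at order $n$. Take all plant data equal to $1$, with $D_\mK=-2$, $A_\mK=-1$ and $B_\mK=C_\mK=0$. Up to scale, the only peak signal is a real one at $\omega=0$, with $x\ne0$, $\nu\neq0$ and $\xi=\eta=0$. This policy is peak-observable, while Fact~\ref{fact:peak} forces $P_{21}=0$ for every certificate. \hfill$\square$
\end{remark}

\subsection{Local Minimality Implies Global Optimality}

We call a policy \emph{unsaturated} if
\[
\|R^{1/2}D_\mK V^{1/2}\|<J(\mK).
\]
For such a policy, with $\gamma=J(\mK)$, the function $\det(\gamma^2I-\bT(-s)^\tr\bT(s))$ has finitely many zeros on the imaginary axis. The \emph{peak count} $k(\mK)$ is half their number, counted with multiplicity. For instance, $k(\mK)=2$ if the cost is attained only at one pair $\pm\omega\ne0$, by a simple singular value with nonzero curvature.

\begin{theorem}\label{thm:main}
Let $\mK$ be an unsaturated local minimizer of $J$ over $\cC_q$ or over $\cC_{q,0}$. If
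\[
q\ \ge\ \min\{m,p\}\cdot\min\{n,k(\mK)\},
\]
then $J(\mK)=J^\star$.
\end{theorem}

The proof is in Section~\ref{sec:proof-main}. A strictly proper policy is unsaturated unless its cost is zero. This gives a statement with no condition on the minimizer.

\begin{corollary}\label{cor:main}
For every plant and every $q\ge n\min\{m,p\}$, all local minimizers of $J$ over $\cC_{q,0}$ are globally optimal.
\end{corollary}

\begin{remark}[Scope of the guarantee]
The corollary says that every suboptimal policy in $\cC_{q,0}$ is a limit of strictly better ones. If $J^\star$ is not attained in $\cC_{q,0}$, there are thus no local minimizers at all. The corollary does not assert that an algorithm converges, since suboptimal stationary points exist (Example~\ref{ex:one}) and sublevel sets are not compact.

The condition $q\ge\min\{m,p\}\,k(\mK)$ involves only the policy and its closed-loop frequency response. It also applies when $n$ is unknown or much larger than $q$. \hfill$\square$
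\end{remark}

\subsection{Proof of Theorem~\ref{thm:stat}}\label{sec:proof-stat}

We first record that a suboptimal policy always has a \emph{dynamic} descent direction.

\begin{lemma}\label{lem:dynamic}
If $J(\mK)>J^\star$, there is a stable proper real-rational matrix $\Delta(s)$ such that $\re\hat\nu^\her\Delta(j\omega)\hat y<0$ for every peak signal. In particular, every peak signal has $\hat y\ne0$ and $\hat\nu\ne0$.
\end{lemma}

\begin{proof}
Choose $\mK'$ with $J(\mK')<\gamma=J(\mK)$. Append decoupled stable states so that the two policies have the same order. On any state appended to $\mK$, the components of $\xi$ and $\eta$ vanish, so the corresponding rows and columns of $\Delta$ can be deleted at the end.

Let $E=\mK'-\mK$, and mark the transfer matrices of $\mK'$ by primes. The loop with $\mK'$ is the loop with $\mK$ under $e=E\hat y$, so $\bT'-\bT=\mathbf LE\mathbf M'$. The loop with $\mK$ is the loop with $\mK'$ under $e=-E\hat y$, so $\mathbf M'=(I+\mathbf G'E)\mathbf M$. With $\Delta=E(I+\mathbf G'E)$, we obtain
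\[
\re\hat\nu^\her\Delta(j\omega)\hat y=\re z^\her(\bT'-\bT)(j\omega)\,d\le\gamma\,(J(\mK')-\gamma)\,|d|^2<0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Call a real direction $E$ \emph{admissible} if it preserves the policy class. Over $\cC_{q,0}$, this means that its feedthrough block is zero. Stationarity gives $J'(\mK;E)\ge0$ for all admissible $E$. By \eqref{eq:danskin}, separation and Carath\'eodory's theorem, there are $N\ge1$ suitably scaled peak signals such that
\begin{equation}\label{eq:mult}
\sum_{i=1}^N\re\hat\nu_i^\her E\hat y_i=0\qquad\text{for all admissible }E.
\end{equation}

View each scalar component of these signals as a vector in $\mathbb C^N$, with the real inner product $\re\sum_i\bar f_ig_i$. Let $\mathcal V$ be the real span of the components of $\eta$ and $D_\mK^\tr\nu$. By \eqref{eq:mult}, all components of $y$ and $\xi$ are orthogonal to $\mathcal V$. This holds over $\cC_{q,0}$ as well, because there $D_\mK^\tr\nu=0$.

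By peak observability and \eqref{eq:y}, each component of $y$ is a real combination of components of $\xi$ plus an element of $\mathcal V$. Orthogonality forces that element to vanish. Hence $y_i=Y\xi_i$ for a real matrix $Y$ and all $i$.

Suppose $J(\mK)>J^\star$, and take $\Delta$ from Lemma~\ref{lem:dynamic}. Since $\hat y_i\ne0$, we have $\xi_i\ne0$. Thus each $\omega_i$ is finite, and $j\omega_i\xi_i=(A_\mK+B_\mK Y)\xi_i$. Choose a real matrix polynomial $\sum_l\Delta_ls^l$ that agrees with $\Delta$ at the points $\pm j\omega_i$. Then
\[
\Delta(j\omega_i)\hat y_i=E_0\xi_i,\qquad E_0=\sum_l\Delta_l\begin{bmatrix}Y\\I\end{bmatrix}(A_\mK+B_\mK Y)^l .
\]
The direction $E=[\,0\ \ E_0\,]$ is admissible and makes every term of \eqref{eq:mult} negative. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We argue by contradiction, in four steps.
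\begin{itemize}
\item \textbf{Step 1: Choosing an extremal minimizer.} Among nearby policies of the same cost, we make $\cN$ as small as possible, and then do the same for the part of $\cN$ invisible to $(\xi,\eta)$.
\item \textbf{Step 2: Counting free directions.} Many directions of the controller state are then unused on $\cN$, and they reach at most $m-1$ input directions.
\item \textbf{Step 3: Finding a chain.} These directions contain a chain $c,A_\mK c,\dots$ that can store a new signal without affecting $u$.
\item \textbf{Step 4: Moving the policy.} Feeding the chain preserves the cost and shrinks the invisible part of $\cN$, contrary to Step 1.
\end{itemize}

We need two lemmas. The first is an elementary perturbation rule.

\begin{lemma}\label{lem:perturb}
Let $\cD$ be a positive semidefinite form with kernel $\cN$, and let $\phi,\psi$ be linear maps into a common Euclidean space.
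\begin{enumerate}
\item[(a)] If $\phi$ and $\psi$ vanish on $\cN$ and $\|\phi\|\|\psi\|$ is small enough, then $\cD+\phi^\tr\psi$ is positive semidefinite with kernel $\cN$.
\item[(b)] If $\phi$ and $\psi$ agree on $\cN$ and do not vanish identically there, then $\cD+\epsilon\phi^\tr\psi$ is positive semidefinite with a strictly smaller kernel for all small $\epsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The form $\cD$ dominates a positive multiple of the squared distance to $\cN$, which gives (a). For (b), write $4\phi^\tr\psi=|\phi+\psi|^2-|\phi-\psi|^2$ and apply (a) to the last term.
\end{proof}

The second lemma collects properties in the spirit of the classical theory of Riccati inequalities \cite{Wil,Sch}. It requires no minimality of the policy.

\begin{lemma}\label{lem:cert}
Every unsaturated policy $\mK$ has a certificate. If a certificate $P$ minimizes $\dim\cN$ among all certificates for $\mK$, then:
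\begin{enumerate}
\item[(a)] $\zeta$ is injective on $\cN$, and $\dot\zeta=\zeta S$ on $\cN$ for a linear map $S:\cN\to\cN$;
\item[(b)] all eigenvalues of $S$ lie on the imaginary axis;
\item[(c)] $P\succ0$;
\item[(d)] $\dim\cN\le k(\mK)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=J(\mK)$ and $\Gamma=\gamma^2I-D_\cl^\tr D_\cl$. We use the following standard fact \cite[Chapter 13]{ZDG}. If $A_\cl$ is Hurwitz, $\Gamma\succ0$ and $\|\bT\|_{\mathcal H_\infty}\le\gamma$, then
\[
A_\cl^\tr P+PA_\cl+C_\cl^\tr C_\cl+(PB_\cl+C_\cl^\tr D_\cl)\Gamma^{-1}(PB_\cl+C_\cl^\tr D_\cl)^\tr=0
\]
has a symmetric solution.\footnote{Controllability is not needed. On the controllable part, take the solution whose feedback matrix has its spectrum in the closed left half-plane \cite{Wil}. The other blocks of $P$ solve a Sylvester equation and a Lyapunov equation. Both are nonsingular because the uncontrollable modes are stable.} Completing the square in $d$ shows that this solution is a certificate. Now let $P$ minimize $\dim\cN$.

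(a) Injectivity follows from $\cD(0,d)=d^\tr\Gamma d$. Suppose the maps $\zeta+\dot\zeta$ and $\zeta-\dot\zeta$ have different ranges on $\cN$. Then some vector $f$ annihilates exactly one of the two ranges. So $f^\tr\zeta=\pm f^\tr\dot\zeta$ on $\cN$, and this functional is nonzero there. By Lemma~\ref{lem:perturb}(b), $P\mp\epsilon ff^\tr$ is a certificate with a smaller kernel, which is impossible.

The two ranges therefore coincide. Their common value contains $\zeta(\cN)$ and $\dot\zeta(\cN)$, and its dimension is at most $\dim\cN=\dim\zeta(\cN)$. Hence $\dot\zeta(\cN)\subseteq\zeta(\cN)$, which defines $S$.

(b) Suppose $S$ has an eigenvalue $\alpha+j\beta$ with $\alpha\ne0$. There is then a complex $f$ such that $\phi=f^\tr\zeta$ is nonzero on $\cN$ and $f^\tr\dot\zeta=(\alpha+j\beta)\phi$ there. The map $\psi=(f^\tr\dot\zeta-j\beta\phi)/\alpha$ agrees with $\phi$ on $\cN$. Subtracting $\frac{\epsilon}{2\alpha}|f^\tr\zeta|^2$ from $\zeta^\tr P\zeta$ adds $\epsilon\re(\bar\phi\psi)$ to $\cD$. Lemma~\ref{lem:perturb}(b) again gives a smaller kernel.

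(c) Setting $d=0$ in \eqref{eq:D} gives $A_\cl^\tr P+PA_\cl\preceq0$, so $P\succeq0$. If $P\zeta_0=0$, then $\cD(\zeta_0,0)=-|C_\cl\zeta_0|^2$. Hence $(\zeta_0,0)\in\cN$ with $z=0$, and \eqref{eq:kernel} gives $PA_\cl\zeta_0=0$. Thus $\ker P\times\{0\}$ is invariant under $S$, which acts there as $A_\cl$. Since $A_\cl$ is Hurwitz, (b) implies $\ker P=0$.

(d) Eliminating $d$ from \eqref{eq:kernel} shows that the vectors $(\zeta,P\zeta)$, taken over $\cN$, form an invariant subspace of the Hamiltonian matrix of the Riccati equation. That matrix acts on this subspace as $S$. Its characteristic polynomial is a nonzero multiple of
\[
\det(sI-A_\cl)\det(sI+A_\cl^\tr)\det(\gamma^2I-\bT(-s)^\tr\bT(s)).
\]
Its spectral subspace for the imaginary axis is therefore a symplectic space of dimension $2k(\mK)$. Our subspace lies in it by (b), and is isotropic because $P$ is symmetric. So its dimension is at most $k(\mK)$.
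\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $(A,B,C,Q,R,W,V,\mK)$ by $(A^\tr,C^\tr,B^\tr,W,V,Q,R,\mK^\tr)$ transposes $\bT$. We may thus assume $m\le p$. Denote the given local minimizer by $\bar\mK$, and suppose that $\gamma=J(\bar\mK)>J^\star$. Put $k=k(\bar\mK)$ and $\ell=\min\{n,k\}$, so that $q\ge m\ell$. This order bound is not used until Step 3.

\medskip\noindent\textbf{Step 1.}
Choose an open neighborhood of $\bar\mK$ in its policy class on which $J\ge\gamma$. Let $\Omega$ consist of the policies in this neighborhood that have the same feedthrough as $\bar\mK$.

Call $(\mK,P)$ a \emph{feasible pair} if $\mK\in\Omega$ and the form \eqref{eq:D}, with this fixed $\gamma$, is positive semidefinite. Evaluating the form on sinusoids gives $J(\mK)\le\gamma$. So $\mK$ is an unsaturated local minimizer with cost $\gamma$, and $P$ is a certificate for it. In agreement with Fact~\ref{fact:peak}, define linear functions of $(\zeta,d)$ by
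\[
(\theta,\eta)=P\zeta,\qquad \nu=B^\tr\theta+Ru,\qquad\hat\nu=(\nu,\eta),
\]
and let $\cN_0=\{a\in\cN:\xi a=0,\ \eta a=0\}$.

Choose a feasible pair that minimizes $\dim\cN$ and, subject to that, minimizes $\dim\cN_0$. Lemma~\ref{lem:cert} applies to this pair. Applied to $\bar\mK$, the lemma also shows that feasible pairs exist and that $\dim\cN\le k$.

If $\cN_0=0$, then $x$ is a linear function of $(\xi,\eta)$ on $\cN$. By Fact~\ref{fact:peak}, $\mK$ is peak-observable, and Theorem~\ref{thm:stat} contradicts $\gamma>J^\star$. We can therefore fix a nonzero $a_0\in\cN_0$.

\medskip\noindent\textbf{Step 2.}
Kernels and ranks of signals now refer to their restrictions to $\cN$. The controller equation and \eqref{eq:kernel} give
\begin{equation}\label{eq:shift}
\xi S=A_\mK\xi+B_\mK y,\qquad -\eta S=A_\mK^\tr\eta+C_\mK^\tr\nu\qquad\text{on }\cN.
\end{equation}
Every eigenvector of $S$ is a peak signal, by Lemma~\ref{lem:cert}(b) and Fact~\ref{fact:peak}. By Lemma~\ref{lem:dynamic}, the pairs $(\hat y,S)$ and $(\hat\nu,S)$ are thus observable. If $y$ vanished on $\ker\xi$, then \eqref{eq:shift} would make $\ker\xi$ a nonzero $S$-invariant subspace of $\ker\hat y$. The same reasoning applies to $\nu$ and $\eta$. Hence
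\begin{equation}\label{eq:nonvanish}
y\text{ is not identically zero on }\ker\xi,\qquad \nu\text{ is not identically zero on }\ker\eta.
\end{equation}
Since $x$ is injective on $\ker\xi$ and $\dim\cN\le k$, we have $\dim\ker\xi\le\ell$. Therefore
\begin{equation}\label{eq:kery}
\dim\ker\hat y\le\ell-1.
\end{equation}

Define the subspaces $\cX=\xi(\cN)$ and $\cU=\eta(\cN)^\perp$ of $\R^q$. For $c\in\cU$, \eqref{eq:shift} gives
\[
(A_\mK c)^\tr\eta+(C_\mK c)^\tr\nu=0\qquad\text{on }\cN.
\]
If $C_\mK\cU$ were all of $\R^m$, this would contradict \eqref{eq:nonvanish}. We conclude that
\begin{equation}\label{eq:U}
\dim C_\mK\cU\le m-1,\qquad A_\mK(\cU\cap\ker C_\mK)\subseteq\cU.
\end{equation}

Next, suppose that $h^\tr\xi=\tilde h^\tr\eta$ on $\cN$. Replacing $A_\mK$ by $A_\mK-\epsilon\tilde hh^\tr$ adds $2\epsilon(\tilde h^\tr\eta)(h^\tr\xi)$ to $\cD$. By Lemma~\ref{lem:perturb}(b) and the minimality of $\dim\cN$, both functionals vanish on $\cN$. This has two consequences.

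First, $\rank\xi+\rank\eta=\rank(\xi,\eta)\le k-1$. Hence $\dim\cU-\dim\cX\ge q-k+1$.

Second, each $c\in\ker P_{12}$ satisfies $c^\tr\eta=(P_{22}c)^\tr\xi$ identically, so $c\in\cU$ and $P_{22}c\perp\cX$. Since $P_{22}\succ0$, we get $\ker P_{12}\cap\cX=0$. The nonzero vector $xa_0$ lies in $\ker P_{21}$, so
\begin{equation}\label{eq:kerP}
\dim\ker P_{12}\ge q-n+1.
\end{equation}
Together, the two consequences give
\begin{equation}\label{eq:room}
\dim\cU-\dim(\cU\cap\cX)\ge q-\ell+1.
\end{equation}

\medskip\noindent\textbf{Step 3.}
By observability, the common kernel of $\hat y,\hat yS,\dots,\hat yS^i$ shrinks strictly with $i$ until it is zero. By \eqref{eq:kery}, the components of $\hat y,\dots,\hat yS^{\ell-1}$ therefore span the dual space $\cN^*$.

Let $r\le\ell-1$ be the least index with $\hat yS^ra_0\ne0$. Choose $b_\ell\in\R^{p+q}$ with $b_\ell^\tr\hat yS^ra_0\neq0$. Then choose $b_0,\dots,b_{\ell-1}$ such that $\sum_{i=0}^\ell b_i^\tr\hat yS^i=0$. The functionals $f_i=\sum_{l>i}b_l^\tr\hat yS^{l-1-i}$ satisfy
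\begin{equation}\label{eq:chain}
f_{-1}=f_\ell=0,\qquad f_{i-1}=f_iS+b_i^\tr\hat y\quad(0\le i\le\ell).
\end{equation}
By the choice of $r$, we have $f_{\ell-1-r}(a_0)=b_\ell^\tr\hat yS^ra_0\neq0$. So the polynomial $g(s)=\sum_{i=0}^{\ell-1}f_i(a_0)s^i$ is nonzero.

Now let
\[
\cU_\ell=\{c\in\cU:\ C_\mK A_\mK^ic=0\text{ for }0\le i<\ell\}.
\]
By \eqref{eq:U}, each successive condition removes at most $m-1$ dimensions, and $A_\mK^ic\in\cU$ for $c\in\cU_\ell$ and $0\le i\le\ell$. Using \eqref{eq:room} and $q\ge m\ell$, we obtain
\begin{equation}\label{eq:count}
\dim\cU_\ell\ge\dim\cU-(m-1)\ell>\dim(\cU\cap\cX).
\end{equation}
We claim that, possibly after a small change of $A_\mK$ that preserves $\cN$ and all signals on it,
\begin{equation}\label{eq:claim}
\text{there is }c\in\cU_\ell\text{ with }g(A_\mK)c\notin\cX.
\end{equation}

Let $\cO$ be the unobservable subspace of $(C_\mK,A_\mK)$. Take a basis matrix $O$ and write $A_\mK O=OA_o$. The eigenvalues of $A_o$ are eigenvalues of $A_\cl$, so $A_o$ is Hurwitz. By \eqref{eq:shift}, $-O^\tr\eta S=A_o^\tr O^\tr\eta$ on $\cN$. The spectra of $-S$ and $A_o$ are disjoint, so $O^\tr\eta=0$ on $\cN$. Thus $\cO\subseteq\cU_\ell$. There are two cases.

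\begin{enumerate}
\item \emph{$\cO\subseteq\cX$.} Suppose $c\in\cU_\ell$ and $g(A_\mK)c\in\cO$. The sequence $C_\mK A_\mK^ic$ then obeys a linear recurrence of order less than $\ell$, and its first $\ell$ terms vanish. Hence $c\in\cO$. So $g(A_\mK)$ induces an injective map $\cU_\ell/\cO\to\cU/\cO$. By \eqref{eq:count}, its image is not contained in $(\cU\cap\cX)/\cO$. This proves \eqref{eq:claim}.

\item \emph{$\cO\not\subseteq\cX$.} Choose $c\in\cO$ and $h\perp\cX$ with $h^\tr c=1$. Replacing $A_\mK$ by $A_\mK+\epsilon ch^\tr$ adds $-2\epsilon(c^\tr\eta)(h^\tr\xi)$ to $\cD$. For small $\epsilon$, Lemma~\ref{lem:perturb}(a) gives a feasible pair with the same $\cN$. The maps $S,\hat y,\hat\nu$ on $\cN$ are unchanged, and so are $\cU$, $\cX$ and $g$. The vector $c$ remains unobservable. Finally, $h^\tr g(A_\mK+\epsilon ch^\tr)c$ is a polynomial in $\epsilon$ with the same leading coefficient as $g$. It is nonzero for all small $\epsilon\ne0$, which proves \eqref{eq:claim}.
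\end{enumerate}

\noindent\textbf{Step 4.}
Fix $c$ as in \eqref{eq:claim}. For small $t$, consider the equations
\begin{equation}\label{eq:chain-t}
f_{i-1}=f_iS+b_i^\tr(y,\ \xi+t\Xi)\quad(0\le i\le\ell),\qquad\text{where }\ \Xi=\sum_{i=0}^{\ell-1}A_\mK^ic\,f_i .
\end{equation}
The unknowns are $b_0,\dots,b_\ell\in\R^{p+q}$ and $f_0,\dots,f_{\ell-1}\in\cN^*$, with $f_{-1}=f_\ell=0$.

At $t=0$ this is the linear system \eqref{eq:chain}, and its defining linear map is onto. Indeed, for any prescribed residuals, the equations with $i\ge1$ determine the $f_i$. The equation with $i=0$ then prescribes $\sum_ib_i^\tr\hat yS^i$, which can be any element of $\cN^*$. By the implicit function theorem, the solution from Step 3 extends to a smooth family of solutions $b_i(t),f_i(t)$. Write $\Xi_t$ for the corresponding map.

Define a policy $\mK_t$ by keeping $D_\mK,C_\mK$ and adding
\[
-t\sum_{i=0}^{\ell}A_\mK^ic\,b_i(t)^\tr
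\]
to the block row $[\,B_\mK\ \ A_\mK\,]$. Then $\mK_t\in\Omega$ for small $t$. Multiplying \eqref{eq:chain-t} by $A_\mK^ic$ and summing over $i$ gives
\begin{equation}\label{eq:sylvester}
\Xi_tS=A_\mK\Xi_t-\sum_{i=0}^{\ell}A_\mK^ic\,b_i(t)^\tr(y,\ \xi+t\Xi_t).
\end{equation}
Let $F_t$ be the matrix that satisfies $F_t\zeta=(0,t\Xi_t)$ on $\cN$ and vanishes on $\zeta(\cN)^\perp$. It is $O(t)$, and its range lies in $\{0\}\times(\cU\cap\ker C_\mK)$. Set
\[
P_t=(I+F_t)^{-\tr}P(I+F_t)^{-1}.
\]

We show that $(\mK_t,P_t)$ is feasible. For an arbitrary $(\zeta,d)$, evaluate the new closed loop at $((I+F_t)\zeta,d)$, and call its state derivative $\dot\zeta_t$. The values of $x,y,u,z$ and $\dot x$ equal those of the old loop at $(\zeta,d)$. The difference $\dot\zeta_t-(I+F_t)\dot\zeta$ has three properties:
\begin{itemize}
\item it is a linear function of $(\zeta,d)$ of norm $O(t)$;
\item it takes values in $\{0\}\times\cU$, by \eqref{eq:U} and because $A_\mK^ic\in\cU$ for $i\le\ell$;
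\item it vanishes on $\cN$, by \eqref{eq:sylvester}.
\end{itemize}
Multiplication by $(I+F_t)^{-1}$ preserves these properties. Denote the product by $(0,\psi_t)$. The form of the new pair satisfies
\[
\cD_t((I+F_t)\zeta,d)=\cD(\zeta,d)-2(\Pi\eta)^\tr\psi_t,
\]
where $\Pi$ is the orthogonal projector onto $\cU$. Both $\Pi\eta$ and $\psi_t$ vanish on $\cN$. By Lemma~\ref{lem:perturb}(a), the new pair is feasible for small $t$. Its kernel is the image of $\cN$ under $(\zeta,d)\mapsto((I+F_t)\zeta,d)$, so it has the same dimension.

On $\cN$ we have $F_t^\tr P\zeta=0$, and hence $P_t(I+F_t)\zeta=P\zeta$. Under the identification of the two kernels, the map $(\xi,\eta)$ has therefore become $(\xi+t\Xi_t,\eta)$. On a fixed complement of $\cN_0$, this map converges to the injective map $(\xi,\eta)$ as $t\to0$. It sends $a_0/t$ to
\[
(\Xi_ta_0,\,0)\ \longrightarrow\ (g(A_\mK)c,\,0).
\]
By \eqref{eq:claim}, this limit is outside the range of $(\xi,\eta)$. So the rank is strictly larger for small $t\ne0$. The new pair has the same $\dim\cN$ and a smaller $\dim\cN_0$, which contradicts Step 1.
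\end{proof}

\section{How Many Controller States Are Needed}\label{sec:order}

\subsection{Plants for Which Full Order Suffices}

The next result covers all plants with one actuator or one sensor. It also covers plants whose entire state is measured in noise.

\begin{theorem}\label{thm:full}
Suppose that $\min\{m,p\}=1$, or that $B$ or $C$ has rank $n$. Then, for every $q\ge n$, all local minimizers of $J$ over $\cC_{q,0}$ are globally optimal.
\end{theorem}

\begin{proof}
The first case is Corollary~\ref{cor:main}. For the second, we may assume $\rank C=n$ by transposition. Suppose a spurious local minimizer exists, and carry out Steps 1 and 2 above. By \eqref{eq:kerP}, there is a nonzero $c\in\ker P_{12}$. The functional $\sigma=c^\tr\eta=(P_{22}c)^\tr\xi$ vanishes on $\cN$.

Suppose that $h^\tr\hat y=\tilde h^\tr\hat\nu$ on $\cN$. Add to $\mK$ the matrix
\[
\epsilon\big((0,c)\,h^\tr-\tilde h\,(0,P_{22}c)^\tr\big),
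\]
whose feedthrough block is zero. This changes $\cD$ by $-2\epsilon\sigma(h^\tr\hat y-\tilde h^\tr\hat\nu)$ plus a constant multiple of $\epsilon^2\sigma^2$. By Lemma~\ref{lem:perturb}(a), the new pair is feasible with the same kernel. Lemma~\ref{lem:cert}(a) then gives $(P_{22}c)^\tr\dot\xi=0$ on $\cN$ for both policies. On $\cN$, these two expressions differ by $\epsilon(c^\tr P_{22}c)\,h^\tr\hat y$. Hence $h^\tr\hat y=0$ on $\cN$.

By \eqref{eq:kernel}, identity \eqref{eq:y} holds on $\cN$. Since $D_\mK=0$ and $\rank C=n$, it expresses $\zeta$ as a linear function of $(\hat y,\eta)$. As $\zeta$ is injective on $\cN$, each component of $\nu$ has the form $h^\tr\hat y+h_1^\tr\eta$ there. The preceding paragraph shows that $h^\tr\hat y=0$ on $\cN$. Thus $\nu$ vanishes on $\ker\eta$, contrary to \eqref{eq:nonvanish}.
\end{proof}

\subsection{A Nearly Matching Lower Bound}

For general plants, the order must grow with the number of channels. Controller states can be tied up in loops that do not help, and then any small attempt to use them elsewhere raises the cost.

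\begin{theorem}\label{thm:lower}
Let $m,p\ge2$ and $q\ge1$ satisfy
\[
\Big\lceil\frac q{m-1}\Big\rceil+\Big\lceil\frac q{p-1}\Big\rceil\le n.
\]
Then some plant of dimensions $(n,m,p)$ satisfies the standard assumptions and has a controllable and observable spurious local minimizer over $\cC_{q,0}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}[Tightness]
For $n,\rho\ge2$, take $m=\rho$, $q=(\rho-1)(n-1)$ and $p=q+1$. Let $q^\star(n,\rho)$ be the least order from which Corollary~\ref{cor:main} holds for all plants with $n$ states and $\min\{m,p\}=\rho$. Then
\[
(\rho-1)(n-1)<q^\star(n,\rho)\le\rho n.
\]
The ratio of the two bounds tends to one as $n,\rho\to\infty$. Taking $m=p=3$ and $q=n$ even shows that full order can fail, even at a minimal policy. \hfill$\square$
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have extended the \texttt{ECL} optimality guarantee for $\mathcal H_\infty$ control to degenerate policies. For stationary points, peak observability can replace non-degeneracy. For local minimizers over strictly proper policies of order at least $n\min\{m,p\}$, no condition is needed. Our examples show that the order cannot be reduced much, and that the restriction on the feedthrough cannot be dropped.

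We have not determined $q^\star(n,\rho)$ exactly. In particular, we do not know whether full order suffices for strictly proper policies when $\min\{m,p\}=2$, or for generic plants of arbitrary dimensions.

\appendix

\section{Details of Example~\ref{ex:two}}\label{app:example}

For $a=1,2$, define
\[
h_a(t)=\frac{a-(a+1)t}{a^2+t},\qquad \tau_a=\int_0^\infty h_a(t)e^{-t}\,dt .
\]
Let $D_\mK=[\,0\ \ {-1}\,]$, $C_\mK=0$ and $A_\mK=-\operatorname{diag}(1,2)$. Let row $a$ of $B_\mK$ be $[\,1+(a^2+a+1)\tau_a\ \ \ \tau_a\,]$. This policy is stabilizing, and direct substitution gives
\[
|d|^2-|z|^2-4x^\tr\dot x=|w-2x|^2+v_1^2 .
\]
So the cost is at most $1$. For each $s=j\omega$, the right side vanishes on exactly one line of sinusoids. Hence the cost is $1$, and $1$ is a simple singular value at every finite frequency. By Fact~\ref{fact:peak} with $P=\operatorname{diag}(2I,0)$, the peak signals are the multiples of
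\[
x=(1,s),\quad y=(1,\,-s^2+s-1),\quad \nu=s^2+s+1,\quad \xi_a=\frac1{s+a}-\tau_a(s-a-1).
\]
With $t=\omega^2$, the four components of $\re(\bar\nu\hat y)$ are
\[
1-t,\qquad -t^2+3t-1,\qquad h_a(t)-\tau_a\big(t-(a+1)(1-t)\big)\quad(a=1,2).
\]
They are linearly independent, as their degrees and poles show. Each has zero integral against $e^{-t}dt$. Every nonzero combination of them is therefore positive somewhere.

Thus, for each unit direction in $(D_\mK,C_\mK)$, the largest singular value has a positive derivative at some finite frequency. That derivative stays positive for nearby directions and nearby policies. Changing $(A_\mK,B_\mK)$ alone does not change $\bT$. A finite cover of the sphere of directions now gives $J\ge1$ on a neighborhood of $\mK$ in $\cC_2$.

Finally, $\Delta(s)=[\,2-4s\ \ \ s+3\,]/(s+1)$ satisfies $\Delta y=-\nu\neq0$ on every peak signal, including the one at infinity. It is a descent direction, so $J^\star<1$.

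\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The plant.}
Let $\Sigma\in\R^{n\times n}$ be the skew-symmetric tridiagonal matrix with ones above the diagonal. Take
\[
A=\Sigma-I,\qquad B=[\,e_1\ \ 0\,],\qquad C=[\,e_n\ \ 0\,]^\tr,
\]
and let all four weights be identity matrices. The standard assumptions hold.

The matrix $\Sigma$ has distinct eigenvalues $j\omega_1,\dots,j\omega_n$, with orthonormal eigenvectors $\varphi_i$. The numbers $y_i=e_n^\tr\varphi_i$ and $\nu_i=e_1^\tr\varphi_i$ are nonzero, and
\begin{equation}\label{eq:moments}
\sum_{i=1}^n\bar\nu_i(j\omega_i)^ly_i=e_n^\tr\Sigma^le_1=0\qquad(0\le l\le n-2).
\end{equation}

The singular values of $(j\omega I-A)^{-1}$ are $|1+j(\omega-\omega_i)|^{-1}$. So the zero controller has cost $1$, with peak signals $w=x=\theta=\varphi_i$ at the frequencies $\omega_i$. Choose a stable, strictly proper, real-rational $\Delta$ with $\Delta(j\omega_i)=-\nu_i/y_i$. Placed between the first output and the first input, it is a descent direction. Hence $J^\star<1$.

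\paragraph{The policy.}
Let $\alpha=\lceil q/(m-1)\rceil$ and $\beta=\lceil q/(p-1)\rceil$. A generic system $(A_2,B_2,C_2)$ of order $q$, with $p-1$ inputs and $m-1$ outputs, has observability index $\alpha$ and controllability index $\beta$. Choose such a system with $A_2$ Hurwitz, and scale it so that its $\mathcal H_\infty$ norm is less than $1$.

For a fixed $\Lambda>0$, parameterize all strictly proper policies by
\[
A_\mK=\Lambda A_2,\qquad B_\mK=\Lambda[\,b\ \ B_2\,],\qquad C_\mK=\begin{bmatrix}c^\tr\\C_2\end{bmatrix},\qquad b,c\in\R^q.
\]
Let $K_{11},K_{12},K_{21},K_{22}$ be the corresponding blocks of the controller transfer matrix. At $b=c=0$, the policy is stabilizing and minimal, and its cost is $1$. We show that it is a local minimizer when $\Lambda$ is large.

\paragraph{Second-order expansion.}
Group the closed-loop inputs as $(w,v_1)$ and the rest, and the outputs as $(x,u_1)$ and the rest. Let $\bT_0,\mathbf L_0,\mathbf M_0$ be the transfer matrices of the first loop under the zero controller. With $\delta=|(b,c)|$, we have
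\[
\bT=\begin{bmatrix}\bT_0+\mathbf L_0K_{11}\mathbf M_0&\mathbf L_0K_{12}\\K_{21}\mathbf M_0&K_{22}+O(\delta^2)\end{bmatrix}+O(\delta^3),
\]
where $K_{12},K_{21}=O(\delta)$ and $K_{11}=O(\delta^2)$.

At $\delta=0$, the largest eigenvalue of $\bT(j\omega_i)^\her\bT(j\omega_i)$ equals $1$ and is simple. Evaluate all blocks at $j\omega_i$, and put $r_i=K_{12}^\her\nu_i+K_{22}^\her K_{21}y_i$. The second-order formula for a simple eigenvalue gives
\[
\|\bT(j\omega_i)\|^2=1+2\re(\bar\nu_iK_{11}y_i)+|K_{21}y_i|^2+r_i^\her(I-K_{22}^\her K_{22})^{-1}r_i+O(\delta^3).
\]
Since $\|K_{22}\|<1$, the last two explicit terms sum to at least $\frac13(|K_{21}y_i|^2+|K_{12}^\her\nu_i|^2)$. Summing over $i$ yields
\begin{equation}\label{eq:lower}
n\big(J(\mK)^2-1\big)\ge2\re\sum_i\bar\nu_iK_{11}y_i+\frac13\sum_i|K_{21}y_i|^2+\frac13\sum_i|K_{12}^\her\nu_i|^2+O(\delta^3).
\end{equation}

\paragraph{Positivity for large $\Lambda$.}
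For large $\Lambda$, the expansion
\[
K_{21}(s)=-\sum_{l\ge0}C_2A_2^{-l-1}b\,(s/\Lambda)^l
\]
converges at all points $j\omega_i$. By the observability index, the vectors $C_2A_2^{-l-1}b$ with $l<\alpha$ determine $b$. A polynomial of degree less than $\alpha\le n$ is determined by its values at the points $j\omega_i$. The remaining terms are $O(\Lambda^{-\alpha})|b|$. The same argument applies to $K_{12}$, with $\beta$ in place of $\alpha$. Hence there is $\kappa>0$ such that, for all large $\Lambda$,
\[
\sum_i|K_{21}y_i|^2\ge\kappa\Lambda^{-2(\alpha-1)}|b|^2,\qquad
\sum_i|K_{12}^\her\nu_i|^2\ge\kappa\Lambda^{-2(\beta-1)}|c|^2.
\]
Expanding $K_{11}$ in the same way and using \eqref{eq:moments} gives
\[
\sum_i\bar\nu_iK_{11}y_i=O(\Lambda^{-(n-1)})\,|b||c|.
\]

Since $(\alpha-1)+(\beta-1)<n-1$, the quadratic form in $(b,c)$ on the right of \eqref{eq:lower} is positive definite for large $\Lambda$. Fix such a $\Lambda$. The form remains positive definite, and the remainder is uniform, when $(A_2,B_2,C_2)$ varies in a small neighborhood. Therefore $J\ge1>J^\star$ on a neighborhood of the policy in $\cC_{q,0}$. \hfill$\square$

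\end{document}
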